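\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\Surv}{\mathrm{Surv}}

\title{FibreGen: Exactly Fidelitous and Diverse Samples from a Single\\ Dense Exponential Random Graph, at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
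\maketitle

\begin{abstract}
A synthetic graph should follow the law of the observed graph without copying it. We show that one observation suffices for both demands in every dense exponential random graph model with fixed parameters, whatever their signs and sizes. Our generator, \emph{FibreGen}, needs only a bound $k$ on the number of vertices in the motifs of the model. It estimates no parameters and runs in polynomial time for fixed $k$, resampling the edges along one matching at a time while holding the motif counts fixed. For every number $n$ of vertices, the output has exactly the law of the input. The two graphs share only $O(n\log^2n)$ nats of information, although each has entropy of order $n^2$. The same holds when the log-probability is an unknown function of the normalised counts with bounded Lipschitz constant. The proof rests on a new property of the Glauber dynamics of these models. If it is run from all $2^{\binom n2}$ graphs with common random numbers, scanning matchings in a random order, then with high probability only $\exp(O(n\log^2n))$ distinct graphs remain after $\lceil\log_2n\rceil$ sweeps, at any temperature. For FibreGen the information bound is sharp up to the logarithmic factors.
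\end{abstract}

\section{Introduction}

Synthetic networks are used to calibrate tests, to augment data and to stand in for data which cannot be released. Typically only one network has been observed. Reinert and Xu (2024) ask for a generator which turns this network into a new one with high \emph{fidelity}, meaning that it comes from the same distribution, and high \emph{diversity}, meaning that it is far from the input. They work with exponential random graph models (ERGMs) and wish to avoid parameter estimation. Their procedure SteinGen runs a Glauber dynamics whose transition probabilities are re-estimated from the current graph. Their guarantees hold at high temperature and concern the estimator and the dynamics with the true parameters. They do not identify the law of the output, or how much of the input it retains.

Even with known parameters, the theory of local Markov chains for ERGMs is restricted. For nonnegative interaction parameters, Glauber dynamics mixes rapidly at high temperature and exponentially slowly at low temperature (Bhamidi et al., 2011). Away from critical parameters it still mixes rapidly within a phase (Bresler et al., 2024). Fang et al.\ (2026) prove metastable mixing for the two-star model with a fixed number of edges, in part of its replica symmetric region. With negative parameters the vertices can split spontaneously into classes (Chatterjee and Diaconis, 2013). For arbitrary signs, Eldan and Gross (2018) approximate an ERGM by a mixture of block models, up to $o(n^2)$ edges. This is a static description, and it does not control total variation distance.

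In principle, unknown parameters can be removed by sampling uniformly from the \emph{fibre} of graphs which have the observed sufficient statistics. This idea underlies conditional testing (Besag and Clifford, 1989; Diaconis and Sturmfels, 1998) and its approximate version (Barber and Janson, 2022). It also underlies the universal simulation of Merhav and Weinberger (2004), who ask for an output with exactly the right law and the least mutual information with the data. We adopt their two criteria. The obstacle is computational. Motif counts are nonlinear in the edges, so Markov bases for linear constraints do not apply, and rejection sampling presupposes a sampler for the model. Fischer et al.\ (2015) treat motif constraints by a multicanonical method whose running time is assessed numerically.

Here we introduce FibreGen, which needs neither a sampler for the model nor knowledge of its phases. Fix motifs with at most $k$ vertices, and let $t(x)$ be the vector of their counts in the usual dense scaling. Suppose that the input $X$ has probabilities proportional to $\exp F(t(x))$, where $F$ is unknown and $K$-Lipschitz with $1\le K\le\log n$. ERGMs correspond to linear $F$. In polynomial time, FibreGen returns a graph $Y$ such that
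\[
 Y \text{ has exactly the law of } X
 \qquad\text{and}\qquad
 I(X;Y)\le CK^3\,n\log^2n ,
\]
where $C$ depends only on the motifs (Theorems \ref{thm:fid} and \ref{thm:div}). For fixed $K$, the output thus retains a fraction $O(\log^2n/n)$ of the information in the input. Critical points, phase coexistence and symmetry breaking are all included. To our knowledge, no earlier efficient generator has been proved both exact and diverse in this generality.

The main step is Theorem \ref{thm:coal}, which shows that Glauber dynamics forgets all but $O(n\log^2n)$ bits of its initial graph even when it mixes exponentially slowly. The proof uses a bounding chain, as in H\"aggstr\"om and Nelander (1999) and Huber (2004); see Butts (2018) for ERGMs. An ordinary bounding chain stalls at low temperature. Ours receives a short piece of advice a bounded number of times per sweep, and then contracts for every parameter. The advice is a local form of the low-complexity gradient property of Chatterjee and Dembo (2016), with an error proportional to the remaining uncertainty and a length which does not grow as that uncertainty shrinks.

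Section \ref{sec:back} introduces the models and the two criteria, and Section \ref{sec:alg} describes FibreGen. Section \ref{sec:theory} proves the guarantees, derives consequences for the Hamming distance and for uniform laws on fibres, and gives a lower bound. Section \ref{sec:concl} discusses limitations.

\section{Assessing fidelity and diversity}\label{sec:back}

\paragraph{Notation.}
The vertex set is $\Z_n$. A \emph{pair} is a set of two distinct vertices, and $N=\binom n2$. A graph is a vector $x\in\{0,1\}^N$ indexed by pairs, and $x^{(s,1)}$, $x^{(s,0)}$ are obtained by setting $x_s$ to $1$ and to $0$. We write $d_H$ for the Hamming distance, $|\cdot|$ for the Euclidean norm of a vector, and $\sigma(u)=1/(1+e^{-u})$. Logarithms are natural unless marked.

Fix $k\ge3$ and graphs $H_1,\dots,H_L$, the \emph{motifs}, where $H_\ell$ has $k_\ell$ vertices and $2\le k_\ell\le k\le n$. The letter $C$ denotes positive constants which depend only on $k$ and $L$ and may change from line to line. We also fix
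\[
 C_0=k^2L,\qquad C_1=4k^2C_0,\qquad V=(2n^k)^L .
\]

\subsection{Exponential random graphs and count models}

Let $\mathrm{inj}(H,x)$ be the number of edge-preserving injections of $H$ into $x$, and put
\[
 t_\ell(x)=n^{2-k_\ell}\,\mathrm{inj}(H_\ell,x),\qquad t=(t_1,\dots,t_L).
\]
The vector $t$ takes at most $V$ values. Its level sets are the \emph{fibres}.

\begin{definition}
For $F:\R^L\to\R$, the \emph{count model} $\mu_F$ is the law with $\mu_F(x)\propto\exp F(t(x))$. It is \emph{$K$-Lipschitz} if $|F(v)-F(v')|\le K|v-v'|$ for all $v,v'$. The function $F$ may depend on $n$.
\end{definition}

The choice $F(v)=\beta\cdot v$ gives the dense ERGM $\mu_\beta$. The normalisation of Reinert and Xu (2024) differs from ours by bounded factors, which can be absorbed into $\beta$. Nonlinear choices such as $F(v)=-K|v-v_0|$ hold the counts near a prescribed value, in the spirit of the tapered models of Fellows and Handcock (2017). Since $F$ may ignore coordinates, we can take the motifs to be all graphs on $2,\dots,k$ vertices. Then only $k$ has to be known.

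\subsection{Change statistics and Glauber dynamics}

The \emph{change statistic} of the pair $s$ is $a_s(x)=t(x^{(s,1)})-t(x^{(s,0)})$. A \emph{Glauber update} of $s$ with parameter $b\in\R^L$ draws $U$ uniformly from $[0,1]$ and sets $x_s=\mathbf 1\{U\le\sigma(b\cdot a_s(x))\}$.

For $w\in\Z_n^{k-2}$, let $E(s,w)$ be the set of pairs other than $s$ with both ends in $s\cup\{w_1,\dots,w_{k-2}\}$. Throughout, $W$ is uniform on $\Z_n^{k-2}$.

\begin{lemma}\label{lem:local}
There are functions $f_{s,w}:\{0,1\}^N\to\R^L$, depending only on the coordinates in $E(s,w)$, such that $|f_{s,w}|\le C_0$ and $a_s(x)=\E f_{s,W}(x)$. If $D$ is a set of pairs with vertex degrees $d_i$, then for $s=\{i,j\}$,
\begin{equation}\label{eq:hit}
 \P\bigl(E(s,W)\cap D\ne\emptyset\bigr)\le \frac{k(d_i+d_j)}{n}+\frac{k^2|D|}{n^2}.
\end{equation}
In particular, $|a_s(x)-a_s(y)|\le C_1/n$ whenever $x$ and $y$ differ only within a matching.
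\end{lemma}

\begin{proof}
The $\ell$th coordinate of $n^{k_\ell-2}a_s(x)$ counts the injections which send one edge of $H_\ell$ onto $s$ and all other edges to edges of $x$. For each oriented edge of $H_\ell$, map its ends to $(i,j)$ and the other vertices, in a fixed order, to $w_1,\dots,w_{k_\ell-2}$. Let the $\ell$th coordinate of $f_{s,w}(x)$ be the number of oriented edges for which this map is such an injection. This number is at most $k^2$, and the first claim follows.

A pair in $E(s,w)$ joins $i$ or $j$ to an entry of $w$, or joins two entries of $w$. A union bound gives \eqref{eq:hit}. For a matching the right-hand side is at most $2k^2/n$, which gives the last claim.
\end{proof}

\subsection{Exact fidelity and mutual information}

A generator is a Markov kernel taking the input $X$ to an output $Y$. It has \emph{exact fidelity} for $\mu$ if $X\sim\mu$ implies $Y\sim\mu$. We measure diversity by the mutual information $I(X;Y)$, which we want to be small. The Hamming distance alone is not enough, since relabelling the vertices at random has exact fidelity and typically moves many edges, yet returns an isomorphic copy of the input.

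The scale for comparison is the entropy of $X$. In a $K$-Lipschitz model the conditional probability of each value of $x_s$ is at most $\sigma(C_0K)$. Hence $\mu_F(x)\le\sigma(C_0K)^N$, and for fixed $K$ the entropy has order $n^2$.

The following standard observation dictates the form of the generator.

\begin{proposition}\label{prop:nec}
If a kernel $Q$ has exact fidelity for $\mu_\beta$ for all $\beta$ in a nonempty open set, then $Q(x,y)=0$ unless $t(x)=t(y)$.
\end{proposition}

\begin{proof}
On that set, $\sum_xQ(x,y)e^{\beta\cdot t(x)}=e^{\beta\cdot t(y)}$. Exponentials with distinct exponents are linearly independent, and $Q\ge0$.
\end{proof}

Thus a generator which can change the counts, such as SteinGen or simulation from a fitted model, cannot have exact fidelity on an open set of parameters.

\section{FibreGen: generating graphs with the observed counts}\label{sec:alg}

The idea is to resample many pairs at once, chosen so that the counts are almost additive in them. The matchings
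\[
 M_c=\bigl\{\{i,j\}: i+j=c\bigr\},\qquad c\in\Z_n,
\]
partition the pairs. Given an integer $1\le\kappa\le n$, cut each matching by a fixed rule into at most $\kappa$ \emph{blocks} of at most $n/\kappa$ pairs. The default is $\kappa=1$. Larger values are needed only for Lipschitz constants above $\log n$.

For a block $B$ and a graph $x$, let $x^0$ be $x$ with the coordinates in $B$ set to $0$. For $y$ agreeing with $x$ off $B$, put
\[
 \lambda(y)=t(x^0)+\sum_{s\in B}y_s\,a_s(x^0).
\]
Adding the edges of $y$ in $B$ one at a time and using Lemma \ref{lem:local} gives
\begin{equation}\label{eq:lin}
 |t(y)-\lambda(y)|\le C_1/\kappa .
\end{equation}
Hence the first of the following sets is contained in the second:
\[
 \cF=\{y: y=x\text{ off }B,\ t(y)=t(x)\},\qquad
 \cS=\{y: y=x\text{ off }B,\ |\lambda(y)-t(x)|\le C_1/\kappa\}.
\]

\begin{algorithm}[ht]
\caption{The FibreGen procedure}
\textbf{Input:} the observed graph $x$, the motifs, and $\kappa$.\\
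\textbf{Procedure:}
\begin{enumerate}
\item Put the matchings in a uniformly random order, and the blocks within each matching in a uniformly random order. This gives a list of all blocks.
\item Go through this list $J=\lceil\log_2n\rceil$ times. At each block $B$:
\begin{enumerate}
\item draw up to $T=n^{2C_1+1}V^5$ independent uniform elements of $\cS$;
\item replace $x$ by the first one which lies in $\cF$, or keep $x$ if there is none.
\end{enumerate}
\end{enumerate}
\textbf{Output:} the final graph.
\end{algorithm}

\begin{remark}
\begin{enumerate}
\item If all motifs have at most three vertices, then no copy of a motif uses two pairs of a matching. So $t=\lambda$, and one can sample $\cF$ directly. This covers the four models in the simulations of Reinert and Xu (2024). Matchings are used for the same reason in the Gibbs sampler of Kaplan et al.\ (2020).
\item Although nothing is estimated, FibreGen resembles re-estimation. Lemma \ref{lem:dom} compares each block update with Glauber updates whose parameter is fitted afresh to that block.
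\item Theorems \ref{thm:fid}, \ref{thm:coal} and \ref{thm:div} do not use vertex symmetry. They remain valid if $t_\ell$ counts only the injections which respect given vertex attributes, since this only inserts an indicator into the definition of $f_{s,w}$.
\end{enumerate}
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

We first prove fidelity. For diversity, Section \ref{sec:coal} shows that Glauber dynamics nearly coalesces, Section \ref{sec:comp} compares one block update with Glauber updates, and Section \ref{sec:div} combines the two.

\subsection{Exact fidelity}

\begin{theorem}\label{thm:fid}
FibreGen preserves $t$ and has a symmetric transition kernel. Hence it has exact fidelity for every law which is constant on fibres, in particular for every count model. Given uniform random integers, it runs in time at most $n^C$.
\end{theorem}

\begin{proof}
The sets $\cF$ and $\cS$ do not change if $x$ is replaced by another element of $\cF$. With $p=(1-|\cF|/|\cS|)^T$, a block update therefore moves from $x$ to $y\in\cF$ with probability $(1-p)/|\cF|+p\mathbf 1\{y=x\}$, which is symmetric in $x$ and $y$. So each block update preserves every law which is constant on fibres. The transpose of a product of symmetric kernels is the product in reverse order, and the list of blocks has the same law as its reverse. Thus the whole kernel is symmetric.

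The number $n^{k_\ell-2}\lambda_\ell(y)$ counts the injections of $H_\ell$ into $y$ which use at most one pair of $B$. So $\lambda$ and its partial sums take at most $V$ values. Dynamic programming counts, for each initial segment of $B$, the assignments giving each value. Tracing back through this table gives a uniform element of $\cS$ in polynomial time. The number of draws is also polynomial.
\end{proof}

\subsection{Coalescence of the Glauber dynamics}\label{sec:coal}

For a set $D$ of pairs with degrees $d_i$, put
\[
 \delta_i=\frac{d_i+1}{n}+\frac{|D|}{n^2},\qquad \delta_s(D)=\delta_i+\delta_j\quad\text{for }s=\{i,j\}.
\]
Then $\delta_s(D)$ increases with $D$, the probability in \eqref{eq:hit} is at most $k^2\delta_s(D)$, and
\begin{equation}\label{eq:sumdelta}
 \sum_s\delta_s(D)\le3|D|+n .
\end{equation}
Suppose that a graph is known except on $D$. The next lemma says that $O(n\log n)$ bits reduce the uncertainty in all change statistics by any constant factor.

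\begin{lemma}\label{lem:sketch}
Let $0<\eta\le1$. For every graph $y$ and set of pairs $D$ there is a list of at most $\exp(C\eta^{-2}n\log n)$ arrays $g=(g_s)_s$ with the following property. For every $x$ agreeing with $y$ off $D$, some $g$ in the list satisfies $|a_s(x)-g_s|\le\eta\,\delta_s(D)$ for all $s$.
\end{lemma}

\begin{proof}
Write $\delta_s=\delta_s(D)$. Let $m=C_2\eta^{-2}\log n\ge2$, where $C_2$ is a large constant. Put $m_s=\lceil m/\delta_s\rceil$ and $m_i=\lceil m/\delta_i\rceil$. Then $m_s\le m_i\le2m/\delta_i$ for $i\in s$, because $\delta_i\le2$. Take independent copies $W_1,W_2,\dots$ of $W$, the same for all $s$, and set
\[
 g_s=a_s(y)+\frac1{m_s}\sum_{r\le m_s}\bigl(f_{s,W_r}(x)-f_{s,W_r}(y)\bigr).
\]
This has mean $a_s(x)$. The summands have norm at most $2C_0$ and are nonzero with probability at most $k^2\delta_s$. Bernstein's inequality, applied to each coordinate, gives
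\[
 \P\bigl(|g_s-a_s(x)|>\eta\delta_s\bigr)\le2L\exp(-\eta^2\delta_sm_s/C)\le\frac1{4N}
\]
when $C_2$ is large enough.

The array $g$ depends on $x$ only through its coordinates in
\[
 D_W=D\cap\bigcup_s\bigcup_{r\le m_s}E(s,W_r).
\]
A pair in $D_W$ either joins a vertex $i$ to an entry of some $W_r$ with $r\le m_i$, or joins two entries of some $W_r$ with $r\le\max_im_i$. Therefore
\[
 \E|D_W|\le\sum_im_i\frac{kd_i}{n}+\max_im_i\,\frac{k^2|D|}{n^2}\le2kmn+2k^2m\le4k^2mn .
\]

Say that the sequence $(W_r)$ \emph{serves} $x$ if all the estimates $g_s$ are within $\eta\delta_s$ of $a_s(x)$ and $|D_W|\le16k^2mn$. Each $x$ is served with probability at least $1/2$. As there are at most $2^N$ graphs $x$, some $N+1$ sequences serve all of them between them. A sequence which serves any graph produces at most $2^{16k^2mn}$ arrays as $x$ varies. These arrays form the list.
\end{proof}

The advice goes stale as the graph changes, so we renew it several times per sweep. Let $0<\theta<1$ with $\theta n\ge1$. Cut an ordering of the matchings into \emph{windows} of $\lfloor\theta n\rfloor$ consecutive matchings, the last possibly shorter. There are at most $3/\theta$ windows. Viewed as a set of pairs, each has maximum degree at most $\theta n$. Let $A(s)$ be the window containing $s$. Call the ordering \emph{$\theta$-spread} if, for every $d\ne0$, there are at most $2\theta n$ values of $c$ for which $M_c$ and $M_{c+d}$ lie in the same window.

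\begin{lemma}\label{lem:spread}
A uniformly random ordering is $\theta$-spread with probability at least $1-ne^{-\theta^2n/32}$. For a $\theta$-spread ordering and every set of pairs $D$,
\begin{equation}\label{eq:both}
 \sum_s\P\bigl(E(s,W)\text{ meets both }A(s)\text{ and }D\bigr)\le k^4\theta|D| .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $d$, the number of such $c$ has mean at most $\theta n$, and a transposition of two matchings changes it by at most $4$. Expose the ordering one place at a time. Azuma's inequality and a union bound over $d$ give the first claim.

For the second, write $(s,w)$ as $z\in\Z_n^k$, and let $o=\{1,2\}$ be the positions of $s$. If the event occurs, then there are two-element sets of positions $p,q\ne o$, possibly equal, such that $z_p\in D$ and $z_q,z_o$ are pairs in the same window. Fix $p$ and $q$, and choose the entries in $p$ in one of $2|D|$ ways.

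Suppose that some position $u\in q\triangle o$ lies outside $p$. Given all the other entries, one of $z_q,z_o$ is determined, and so is its window. This leaves at most $\theta n$ choices for $z_u$. If there is no such position, then $q\triangle o=p$, and $q$ and $o$ share one position $u\notin p$. With $z_p=\{i,j\}$, the matchings $M_{i+z_u}$ and $M_{j+z_u}$ must lie in the same window. This leaves at most $2\theta n$ choices for $z_u$.

In both cases there are at most $4\theta|D|n^{k-2}$ tuples $z$. Divide by $n^{k-2}$ and sum over the at most $k^4/4$ choices of $(p,q)$.
\end{proof}

A \emph{sweep} applies a Glauber update to every pair once, taking the matchings in the given order and the pairs within each matching in any fixed order. We allow the $r$th update to have its own parameter $b_r$, and write $U_r$ for its uniform variable.

\begin{theorem}[Coalescence]\label{thm:coal}
Let $K\ge1$ and $\theta=1/(64k^4C_0K)$, with $\theta n\ge1$. Fix a $\theta$-spread ordering and deterministic parameters with $|b_r|\le K$. Run $J\ge1$ sweeps from every initial graph, using the same independent variables $U_r$ for all of them. The set $\Surv$ of final graphs satisfies
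\[
 \E|\Surv|\le\exp\bigl(2^{-J}N+CK^3Jn\log n\bigr).
\]
\end{theorem}

\begin{proof}
Put $\eta=1/(48K)$. Fix the lists of Lemma \ref{lem:sketch} for all $(y,D)$, and pad them by repetition to a common length $G\le\exp(CK^2n\log n)$. An \emph{advice sequence} consists of one index in $\{1,\dots,G\}$ for each window of each sweep. There are at most $G^{3J/\theta}\le\exp(CK^3Jn\log n)$ advice sequences.

\emph{Step 1: a bounding chain for each advice sequence.}
The state is a graph $y$ with a set $D$ of uncertain pairs. Initially $y$ is empty and $D$ contains all pairs. At the start of a window, store the state as $(y',D')$, and let $g$ be the advised array in the list for $(y',D')$. When update $r$ visits the pair $s$ in this window, compute
\begin{align*}
 \hat a&=g_s+a_s(y)-a_s(y'),\\
 \rho_r&=\eta\,\delta_s(D')+4C_0\,\P_W\bigl(E(s,W)\text{ meets both }A(s)\text{ and }D\cup D'\bigr),
\end{align*}
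where $\P_W$ averages over $W$ only. Set $y_s=\mathbf 1\{U_r\le\sigma(b_r\cdot\hat a)\}$. Put $s$ in $D$ if $|U_r-\sigma(b_r\cdot\hat a)|\le K\rho_r/4$, and remove it from $D$ otherwise.

\emph{Step 2: every trajectory is captured by some advice.}
Fix the $U_r$ and an initial graph, and let $x$ be the current state of its trajectory. We choose the advice so that $x=y$ off $D$ at all times. This holds initially. If it holds for the state $x'$ at the start of a window, choose $g$ as in Lemma \ref{lem:sketch} for $x'$. During the window,
\[
 a_s(x)-\hat a=\bigl(a_s(x')-g_s\bigr)+\E_W\bigl[f_{s,W}(x)-f_{s,W}(x')-f_{s,W}(y)+f_{s,W}(y')\bigr].
\]
If $E(s,W)$ misses $A(s)$, then $x$ agrees with $x'$, and $y$ with $y'$, on $E(s,W)$. If it misses $D\cup D'$, then $x$ agrees with $y$, and $x'$ with $y'$, on $E(s,W)$. In either case the bracket vanishes, so $|a_s(x)-\hat a|\le\rho_r$. Since $\sigma$ is $\frac14$-Lipschitz, the two update thresholds differ by at most $K\rho_r/4$. Hence $x_s=y_s$ after the update unless $s$ is put in $D$. This completes the induction.

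Let $D_j$ be the uncertain set after sweep $j$. We have shown that
\begin{equation}\label{eq:cover}
 |\Surv|\le\sum_{\text{advice}}2^{|D_J|}.
\end{equation}

\emph{Step 3: the uncertain set shrinks for every advice sequence.}
Fix any advice sequence, whether or not it captures a trajectory, and put $Z_j=|D_j|$. Each pair is visited once per sweep. So throughout sweep $j$, both $D$ and $D'$ lie in $D^*=D_{j-1}\cup D_j$. By \eqref{eq:sumdelta} and \eqref{eq:both}, on every realisation,
\begin{equation}\label{eq:budget}
 4K\sum_{r\in\text{sweep }j}\rho_r\le4K\eta\,(3|D^*|+n)+16KC_0k^4\theta|D^*|\le\tfrac12(Z_{j-1}+Z_j+n).
\end{equation}

Let $I_r$ indicate that update $r$ puts its pair in $D$. Both $\hat a$ and $\rho_r$ are determined by the earlier uniform variables, and given these, $I_r=1$ has probability at most $K\rho_r/2$. Since $e^2-1\le8$, the conditional expectation of $e^{2I_r-4K\rho_r}$ is at most $1$. The $I_r$ in sweep $j$ sum to $Z_j$. Multiplying over the sweep and using \eqref{eq:budget} gives
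\[
 \E\bigl[e^{3Z_j/2}\,\big|\,\text{first }j-1\text{ sweeps}\bigr]\le e^{(Z_{j-1}+n)/2}.
\]
By Jensen's inequality, $\log\E e^{Z_j}\le\frac n2+\frac12\log\E e^{Z_{j-1}}$. As $Z_0=N$, we obtain $\log\E e^{Z_J}\le n+2^{-J}N$. Now take expectations in \eqref{eq:cover}.
\end{proof}

Taking $b_r=\beta$ and $J=\lceil\log_2n\rceil$, and applying Markov's inequality and Lemma \ref{lem:spread}, gives the statement about Glauber dynamics in the abstract.

\subsection{Comparison with the Glauber dynamics}\label{sec:comp}

We need a lower bound on the probability that a sum of independent vectors is close to its mean. For symmetric signs, stronger bounds go back to Beck (1983). We need uniformity in the biases, and use a steering argument related to the self-balancing walk of Alweiss et al.\ (2021). We also use the standard inequality
\begin{equation}\label{eq:ent}
 \Q(\cE)\log\frac1{\P(\cE)}\le\mathrm{KL}(\Q\,\|\,\P)+\log2 .
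\end{equation}

\begin{lemma}\label{lem:ball}
Let $m\le n$, let $u_1,\dots,u_m\in\R^L$ have norm at most $1$, and let $\xi_j$ be independent Bernoulli variables with means $p_j\in(0,1)$. Then
\[
 \P\Bigl(\Bigl|\sum_j(\xi_j-p_j)u_j\Bigr|\le16L\log n\Bigr)\ge\tfrac14n^{-8L}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=16L\log n$ and $\omega_j=p_j(1-p_j)$, and define
\[
 S_j=\sum_{i\le j}(\xi_i-p_i)u_i,\qquad G_j=\gamma\,\mathrm{Id}+\sum_{i>j}\omega_iu_iu_i^\top,\qquad \Phi_j=S_j^\top G_j^{-1}S_j .
\]
Let $h_j=u_j^\top G_j^{-1}u_j\le1/\gamma$ and $z_j=u_j^\top G_j^{-1}S_{j-1}$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:phi}
 \Phi_j\le\Phi_{j-1}+\omega_jz_j^2+2(\xi_j-p_j)z_j+(\xi_j-p_j)^2h_j .
\end{equation}
Since $\det G_{j-1}=(1+\omega_jh_j)\det G_j$, we have
\[
 \sum_j\omega_jh_j\le2\log(\det G_0/\det G_m)\le2L\log n .
\]
Also $G_{j-1}\preceq2G_j$, so Cauchy--Schwarz gives $z_j^2\le2\Phi_{j-1}/\gamma$.

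Let $\tau$ be the first $j$ with $\Phi_j>\gamma/2$. Define a law $\Q$ under which, given the past, $\xi_j$ has mean $p_j-\omega_jz_j$ for $j\le\tau$ and mean $p_j$ afterwards. This is possible because $|z_j|\le1$ for $j\le\tau$. For such $j$, the conditional mean of $(\xi_j-p_j)^2=\omega_j+(1-2p_j)(\xi_j-p_j)$ is at most $2\omega_j$. By \eqref{eq:phi}, the conditional drift of $\Phi_j$ is at most $-\omega_jz_j^2+2\omega_jh_j$. Hence
\[
 \E_{\Q}\Bigl[\Phi_{\tau\wedge m}+\sum_{j\le\tau\wedge m}\omega_jz_j^2\Bigr]\le4L\log n=\gamma/4 .
\]
It follows that $\Q(\tau>m)\ge1/2$. The divergence contributed by step $j\le\tau$ is at most $(\omega_jz_j)^2/\omega_j$, so it also follows that $\mathrm{KL}(\Q\|\P)\le4L\log n$. On $\{\tau>m\}$ we have $|S_m|^2=\gamma\Phi_m\le\gamma^2$. Apply \eqref{eq:ent} to this event.
\end{proof}

Let $P_{B,b}$ be the kernel which applies Glauber updates with parameter $b$ to the pairs of the block $B$ in a fixed order. Let $\cN$ be a $1/n$-net of the ball $\{|b|\le K\}$, contained in that ball, with $|\cN|\le(3Kn)^L$.

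\begin{lemma}\label{lem:dom}
Let $\mu_F$ be $K$-Lipschitz, $K\ge1$. Let $\nu$ be $\mu_F$ conditioned to agree with $x$ off the block $B$. Then for all $y$,
\[
 \nu(y)\le n^{CK}\max_{b\in\cN}P_{B,b}(x,y).
\]
\end{lemma}

\begin{proof}
We may restrict to graphs which agree with $x$ off $B$. On these, let $\nu_b(z)\propto e^{b\cdot\lambda(z)}$. Under $\nu_b$ the coordinates in $B$ are independent, with means $\sigma(b\cdot a_s(x^0))$.

Choose $b$ to maximise $\nu_b(y)$ subject to $|b|\le K$, and let $v$ be the mean of $\lambda$ under $\nu_b$. The gradient of $\log\nu_b(y)$ at $b$ is $\lambda(y)-v$. So first-order optimality on the ball gives
\[
 b\cdot(\lambda(y)-v)=K|\lambda(y)-v| .
\]
By Lemma \ref{lem:ball}, the set $\mathcal Z=\{z:|\lambda(z)-v|\le16C_0L\log n\}$ has $\nu_b(\mathcal Z)\ge\frac14n^{-8L}$. For $z\in\mathcal Z$, the Lipschitz property and \eqref{eq:lin} give
\[
 \log\frac{\nu(y)}{\nu(z)}\le K|\lambda(y)-v|+CK\log n\le\log\frac{\nu_b(y)}{\nu_b(z)}+CK\log n .
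\]
Thus $\nu(y)\nu_b(z)\le n^{CK}\nu_b(y)\nu(z)$. Summing over $z\in\mathcal Z$ yields $\nu(y)\le n^{CK}\nu_b(y)$.

Finally, take $b'\in\cN$ within $1/n$ of $b$. Both $\nu_b(y)$ and $P_{B,b'}(x,y)$ are products of at most $n$ logistic factors. By Lemma \ref{lem:local}, corresponding arguments differ by at most $(C_0+KC_1)/n$. Since $\log\sigma$ is $1$-Lipschitz, $\nu_b(y)\le e^{CK}P_{B,b'}(x,y)$.
\end{proof}

\subsection{Diversity guarantee}\label{sec:div}

We can now prove the main result. Its first inequality bounds the approximate max-information of Dwork et al.\ (2015). It says that an event which is very unlikely for two independent graphs is also unlikely for the input and the output.

\begin{theorem}[Diversity]\label{thm:div}
There is a constant $C=C(k,L)$ with the following property. Let $\kappa\le K\le\kappa\log n$, and let $\mu_F$ be a $K$-Lipschitz count model. Let $X,X'\sim\mu_F$ be independent, and let $Y$ be the output of FibreGen on $X$. With $\Lambda=CK^3n\log^2n$,
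\begin{equation}\label{eq:main}
 \P\bigl((X,Y)\in\cA\bigr)\le e^{\Lambda}\,\P\bigl((X,X')\in\cA\bigr)+V^{-2}
\end{equation}
for every $\cA\subseteq\{0,1\}^N\times\{0,1\}^N$, and $I(X;Y)\le\Lambda$.
\end{theorem}

In particular, the default $\kappa=1$ covers every fixed ERGM once $n$ is large, with no knowledge of its parameters.

\begin{proof}
Write $\mu=\mu_F$. If $\Lambda\ge N\log2+2\log V$, both claims are immediate, since $I(X;Y)\le N\log2$ and $\mu(Y)\ge2^{-N}V^{-2}$ with probability at least $1-V^{-2}$. By enlarging $C$ we may therefore assume that $K\le n^{1/3}$ and that $n$ is large in terms of $k$ and $L$. Take $\theta$ as in Theorem \ref{thm:coal}, so that $\theta^2n\ge n^{1/3}/C$. The number $R$ of block updates is at most $KnJ\le V$.

\emph{Step 1: block updates succeed.}
For a block $B$ and a graph $x$, let $\nu$ be as in Lemma \ref{lem:dom}. Call $x$ \emph{good} for $B$ if $\nu(\cF)\ge V^{-5}$. Once the coordinates off $B$ are fixed, there are at most $V$ possible sets $\cF$. So the graphs which are not good have $\mu$-measure at most $V^{-4}$.

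Let $x$ be good. As $\nu$ is constant on $\cF$, we have $|\cF|\nu(x)\ge V^{-5}$. For $y\in\cS$, \eqref{eq:lin} gives $|t(y)-t(x)|\le2C_1/\kappa$. Since $K/\kappa\le\log n$, this implies $\nu(y)\ge n^{-2C_1}\nu(x)$, and so $|\cS|\nu(x)\le n^{2C_1}$. Thus $|\cF|/|\cS|\ge n/T$, and the update fails to find an element of $\cF$ with probability at most $e^{-n}$.

Let $\cE$ be the event that the ordering is $\theta$-spread and that every block update starts from a good graph and finds an element of $\cF$. Given the list of blocks, every intermediate graph has law $\mu$. Hence
\[
 \P(\cE^c)\le ne^{-\theta^2n/32}+R(V^{-4}+e^{-n})\le3V^{-3}.
\]

\emph{Step 2: domination.}
From a good $x$, the probability of a successful update to $y\in\cF$ is at most
\[
 \frac1{|\cF|}=\frac{\nu(y)}{\nu(\cF)}\le V^5\nu(y)\le n^{CK}\sum_{b\in\cN}P_{B,b}(x,y),
\]
by Lemma \ref{lem:dom}. Fix a list whose ordering is $\theta$-spread, and let $B_1,\dots,B_R$ be the blocks in the order of their updates. Multiplying these bounds and summing over paths gives
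\[
 \P(Y=y,\ \cE\mid X=x,\ \text{list})\le n^{CKR}\sum_{\mathbf b\in\cN^R}\bigl(P_{B_1,b_1}\cdots P_{B_R,b_R}\bigr)(x,y).
\]
For each $\mathbf b$, the product is the kernel of $J$ sweeps as in Theorem \ref{thm:coal}. Its $(x,y)$ entry is at most $\P(y\in\Surv_{\mathbf b})$. This does not depend on $x$, and its sum over $y$ is $\E|\Surv_{\mathbf b}|$. Averaging over the list, we obtain a measure $m$ such that
\[
 \P(X=x,\ Y=y,\ \cE)\le\mu(x)\,m(y)
\]
and
\[
 \sum_ym(y)\le\bigl(n^{CK}|\cN|\bigr)^{KnJ}\exp\bigl(2^{-J}N+CK^3Jn\log n\bigr)\le e^{\Lambda_0},
\]
where $\Lambda_0=CK^3n\log^2n$.

\emph{Step 3: conclusion.}
The set $\{y:m(y)>V^3e^{\Lambda_0}\mu(y)\}$ has $\mu$-measure at most $V^{-3}$, and $Y\sim\mu$. Therefore
\[
 \P\bigl((X,Y)\in\cA\bigr)\le V^3e^{\Lambda_0}(\mu\otimes\mu)(\cA)+4V^{-3},
\]
which gives \eqref{eq:main}.

Let $\iota(x,y)=\log\bigl[\P(X=x,Y=y)/(\mu(x)\mu(y))\bigr]$. The set $\cA=\{\iota>\Lambda+2\log V\}$ has $(\mu\otimes\mu)(\cA)\le e^{-\Lambda}V^{-2}$, so \eqref{eq:main} gives $\P((X,Y)\in\cA)\le2V^{-2}$. Moreover $\iota(x,y)\le-\log\mu(x)\le CKn^2$. Hence
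\[
 I(X;Y)=\E\,\iota(X,Y)\le\Lambda+2\log V+CKn^2V^{-2}.
\]
Enlarging $C$ completes the proof.
\end{proof}

The theorem also applies to uniform laws on single fibres. Call a value $v$ of $t$ \emph{$K$-regular} if $|t^{-1}(v')|\le e^{K|v'-v|}|t^{-1}(v)|$ for all $v'$. Every value $v_0$ of $t$ is within $N/K$ of a $K$-regular one, namely a maximiser of $\log|t^{-1}(v)|-K|v-v_0|$. So as $K$ grows, regular values approximate all feasible motif densities.

\begin{corollary}
Let $\kappa\le K\le\kappa\log n$. If $X$ is uniform on the fibre of a $K$-regular value $v$, then so is $Y$, and $I(X;Y)\le CK^3n\log^2n$.
\end{corollary}

\begin{proof}
For $F(v')=-K|v'-v|$, the fibre of $v$ is a most likely one, so it has probability at least $1/V$. FibreGen preserves $t$. Restricting \eqref{eq:main} to this fibre therefore gives the same inequality for the uniform law, with $V^{-1}$ in place of $V^{-2}$. Now repeat the end of Step 3, using $\iota\le N\log2$.
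\end{proof}

Next we turn to the Hamming distance. Write $y^\psi$ for the graph $y$ relabelled by the vertex permutation $\psi$, and $q_s(x)=\sigma(\beta\cdot a_s(x))$.

\begin{corollary}\label{cor:ham}
Fix $K\ge1$, and let $\kappa=1$ and $X\sim\mu_\beta$ with $|\beta|\le K$. With probability tending to $1$, simultaneously for all $\psi$,
\[
 d_H(X,Y^\psi)=\sum_s\Bigl[q_s(X)\bigl(1-q_s(Y^\psi)\bigr)+\bigl(1-q_s(X)\bigr)q_s(Y^\psi)\Bigr]+O_K(n^{3/2}\log n).
\]
In particular, every relabelling of $Y$ differs from $X$ in at least $(\sigma(-C_0K)-o(1))N$ pairs.
\end{corollary}

\begin{proof}
We use Theorem 1.5 of Chatterjee (2007). Let $(X,X^*)$ be exchangeable, let $G$ be antisymmetric, and put $h(X)=\E[G(X,X^*)\mid X]$. If $|(h(X)-h(X^*))G(X,X^*)|\le A$, then $\P(|h(X)|\ge u)\le2e^{-u^2/A}$.

Let $X^*$ arise from a Glauber update of a uniformly chosen pair. For fixed $c\in[-1,1]^N$, take $G=N\sum_sc_s(X_s-X_s^*)$. Then $|G|\le N$ and $h(X)=\sum_sc_s(X_s-q_s(X))$. Summing \eqref{eq:hit} over $s$ with $|D|=1$ gives $|h(X)-h(X^*)|\le CK$. So we may take $A=CKN$.

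Suppose first that $Y$ is an independent copy of $X$. We have $d_H(x,y)=\sum_s[y_s+(1-2y_s)x_s]$. Apply the inequality to $X$ with $c_s=1-2Y^\psi_s$, and then to $Y^\psi$ with $c_s=1-2q_s(X)$. The stated formula holds for all $\psi$ with error at most $2u$, except with probability $4\,n!\,e^{-u^2/(CKN)}$. For $u=CK^2n^{3/2}\log n$ with $C$ large, this is at most $e^{-\Lambda}V^{-2}$. Inequality \eqref{eq:main} transfers the formula to the output of FibreGen. Finally, each summand is at least $\min(q_s(X),1-q_s(X))\ge\sigma(-C_0K)$.
\end{proof}

The formula is the one obeyed by two independent samples. If $N^{-1}\sum_s|q_s(X)-a^*|\to0$ in probability for a constant $a^*$, it gives $\min_\psi d_H(X,Y^\psi)/N\to2a^*(1-a^*)$. This is the benchmark value in the high-temperature setting of Reinert and Xu (2024), here attained even after the best relabelling.

\subsection{Sharpness of the information bound}

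The factor $n$ in Theorem \ref{thm:div} cannot be reduced for FibreGen. Let $e(x)$ and $\mathrm{tri}(x)$ be the numbers of edges and triangles.

\begin{proposition}\label{prop:lower}
Let $\mathcal H(x)=e(x)-4\,\mathrm{tri}(x)/n$, and let $X$ have the edge--triangle law proportional to $e^{b\mathcal H(x)}$, where $b$ is a large enough constant. Run FibreGen with any motifs that include the edge and the triangle, for any number of sweeps polynomial in $n$. Then $I(X;Y)\ge n/4$ for large $n$.
\end{proposition}

\begin{proof}
There are $2^N$ graphs, and fewer than $2^n$ neighbourhoods for each vertex. So with probability at least $1-e^{-n}$,
\begin{itemize}
\item[(a)] $\mathcal H(X)\ge\max\mathcal H-n^2/b$, and
\item[(b)] no change to the neighbourhood of one vertex raises $\mathcal H$ by more than $2n/b$.
\end{itemize}
Assume (a) and (b), and fix a small $\varepsilon>0$. For a set $S$ of vertices, let $x^S$ be the complete bipartite graph with sides $S$ and $S^c$.

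Put $\rho=2e(X)/n^2$ and $\tau=6\,\mathrm{tri}(X)/n^3$. Goodman's bound $\tau\ge\rho(2\rho-1)$ shows that $\mathcal H/n^2=\rho/2-2\tau/3$ is at most $1/4$, and is near $1/4$ only if $(\rho,\tau)$ is near $(1/2,0)$. Balanced complete bipartite graphs give $1/4-o(1)$. So for large $b$, (a) forces $(\rho,\tau)$ to be as close as we like to $(1/2,0)$. By the triangle removal lemma and the Erd\H os--Simonovits stability theorem, $d_H(X,x^{S_0})\le\varepsilon n^2$ for some $S_0$ of size $\lfloor n/2\rfloor$.

A vertex joined to fractions $\alpha$ of $S_0$ and $\alpha'$ of $S_0^c$ contributes
\[
 \tfrac n4\bigl[1-(1-2\alpha)(1-2\alpha')\bigr]+O(\varepsilon n+1)
\]
to $\mathcal H$. By (b), for small $\varepsilon$ and large $b$, each vertex has $(\alpha,\alpha')$ within $1/100$ of $(0,1)$ or of $(1,0)$. Let $S$ be the set of vertices of the first kind. At each vertex of $S\triangle S_0$, the graphs $X$ and $x^{S_0}$ differ in at least $n/2$ pairs, so $|S\triangle S_0|\le4\varepsilon n$. It follows that $X$ differs from $x^S$ in at most $n/10$ pairs at every vertex.

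The graphs of two distinct bipartitions differ in at least $n/2$ pairs at some vertex, while a block update changes at most one pair at each vertex. Hence $\{S,S^c\}$ is determined by the graph, and it cannot change while (a) and (b) hold. By stationarity, $X$ and $Y$ have the same bipartition with probability $1-o(1)$. For two independent graphs this has probability at most $2^{-n/2}$, by vertex symmetry and because $S$ is nearly balanced. Now apply \eqref{eq:ent}.
\end{proof}

\section{Conclusion and discussion}\label{sec:concl}

For dense ERGMs with motifs of bounded size, one observed graph can be turned in polynomial time into a graph with exactly the same law, which retains a vanishing fraction of the information in the original. No parameter has to be estimated, and slow mixing is no obstacle. What survives at low temperature, such as the bipartition in Proposition \ref{prop:lower}, amounts to at most $O(\log^2n)$ bits per vertex.

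The result has limitations. The degree of the polynomial running time is large, and we report no experiments. The bound of Theorem \ref{thm:div} is not informative for graphs of bounded average degree, whose entropy is only of order $n\log n$. It is also an average under the model, not a differential privacy guarantee.

Finally, we do not claim that FibreGen samples the fibre uniformly. Proposition \ref{prop:lower} concerns FibreGen only, and a random relabelling would erase the particular information used in its proof. By Proposition \ref{prop:nec}, a generator which is exact on an open set of parameters must retain the entropy of $t(X)$, which is $O(\log n)$. Whether this smaller amount can be attained in polynomial time for every Lipschitz count model remains open.

\begin{thebibliography}{99}\small
\bibitem{als} R. Alweiss, Y. P. Liu and M. Sawhney (2021). Discrepancy minimization via a self-balancing walk. \emph{STOC}.
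\bibitem{bj} R. F. Barber and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50.
\bibitem{beck} J. Beck (1983). On a geometric problem of Erd\H os, S\'ark\"ozy, and Szemer\'edi concerning vector sums. \emph{European J. Combin.} 4.
\bibitem{bc} J. Besag and P. Clifford (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76.
\bibitem{bbs} S. Bhamidi, G. Bresler and A. Sly (2011). Mixing time of exponential random graphs. \emph{Ann. Appl. Probab.} 21.
\bibitem{bnn} G. Bresler, D. Nagaraj and E. Nichani (2024). Metastable mixing of Markov chains: efficiently sampling low temperature exponential random graphs. \emph{Ann. Appl. Probab.} 34.
\bibitem{butts} C. T. Butts (2018). A perfect sampling method for exponential family random graph models. \emph{J. Math. Sociol.} 42.
\bibitem{ch} S. Chatterjee (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138.
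\bibitem{cde} S. Chatterjee and A. Dembo (2016). Nonlinear large deviations. \emph{Adv. Math.} 299.
\bibitem{cdi} S. Chatterjee and P. Diaconis (2013). Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41.
\bibitem{ds} P. Diaconis and B. Sturmfels (1998). Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.} 26.
\bibitem{dw} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}.
\bibitem{eg} R. Eldan and R. Gross (2018). Exponential random graphs behave like mixtures of stochastic block models. \emph{Ann. Appl. Probab.} 28.
\bibitem{flw} X. Fang, S.-H. Liu and X. Wang (2026). Mixing time of conditional two star exponential random graphs. arXiv:2609.14335.
\bibitem{fh} I. Fellows and M. Handcock (2017). Removing phase transitions from Gibbs measures. \emph{AISTATS}.
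\bibitem{flpa} R. Fischer, J. C. Leit\~ao, T. P. Peixoto and E. G. Altmann (2015). Sampling motif-constrained ensembles of networks. \emph{Phys. Rev. Lett.} 115.
\bibitem{hn} O. H\"aggstr\"om and K. Nelander (1999). On exact simulation of Markov random fields using coupling from the past. \emph{Scand. J. Statist.} 26.
\bibitem{hu} M. Huber (2004). Perfect sampling using bounding chains. \emph{Ann. Appl. Probab.} 14.
\bibitem{kkln} A. Kaplan, M. S. Kaiser, S. N. Lahiri and D. J. Nordman (2020). Simulating Markov random fields with a conclique-based Gibbs sampler. \emph{J. Comput. Graph. Statist.} 29.
\bibitem{mw} N. Merhav and M. J. Weinberger (2004). On universal simulation of information sources using training data. \emph{IEEE Trans. Inform. Theory} 50.
\bibitem{rx} G. Reinert and W. Xu (2024). SteinGen: generating fidelitous and diverse graph samples. arXiv:2403.18578.
\end{thebibliography}

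\end{document}
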